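\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pav}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{Slowly evolving geometry at a finite ratio of time-scales:\\
recall at large load and the replica equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a diluted Hopfield network in which the neurons (at
temperature $T$) and the bonds (at temperature $T/n$) both flip at finite
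rates. Such networks have been analysed by assuming that the neurons
equilibrate between successive bond changes, which leads to a replica
theory of dimension $n$. We drop this assumption and send the system size
to infinity first. For large connectivity, and a large but size-independent
ratio of time-scales, we prove that any stored pattern is recalled from a
weak noisy cue, and that the joint spin-field distribution is at most times
close to the replica symmetric prediction. This holds for every $n>0$ and
$T<n$ if the load $\alpha$ is large enough, and for every $\alpha$ if $T<1$
and $n$ is close enough to $1$; the thresholds depend on the cue. For
$T\ge n$ and large enough $\alpha$ the overlap instead falls to any given
positive level. The main step is an H-theorem, valid in these regimes, for
the irreversible two-temperature process.
\end{abstract}

\section{Introduction}

Networks of fast neurons and slow synapses are usually analysed by assuming
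that the neurons reach Boltzmann equilibrium between any two synaptic
changes. The slow variables then settle in a distribution weighted by $Z^n$,
where $Z$ is the neuronal partition function and $n$ the ratio of the two
temperatures \cite{CPS,PCS,DFM,Albanese}. Wemmenhove, Skantzos and Coolen
\cite{WSC} applied this scheme to the geometry of an extremely diluted
Hopfield network, with the Hebbian values of the bonds kept fixed (see
\cite{WS2} for finite connectivity). They obtained the finite-$n$ replica
symmetric (RS) equations of \cite{Sherrington}. In contrast to the case of
frozen dilution \cite{Watkin}, the resulting recall phase extends to
arbitrarily large load $\alpha$, where its boundary tends to $T=n$. They also
found that at large load the fast neurons can recall only the pattern to
which the geometry has already adapted.

Two questions remain. The first is whether such a network is an associative
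memory, i.e.\ whether the coupled dynamics finds a pattern from a noisy cue.
The second concerns the adiabatic scheme itself. At low temperature the
equilibration time of $N$ neurons diverges rapidly with $N$, whereas the
ratio of time-scales in a physical network is a fixed number. An extensive
number of bonds then changes during each neuronal sweep, and for $n\ne1$
there is no detailed balance. It is not clear why $Z^n$ should play any role.
Rigorous work on the moments of $Z$ \cite{Talagrand,CM} concerns the
adiabatic measure only. The convergence theorem of \cite{AMM} treats
two-temperature diffusions of fixed dimension, under logarithmic Sobolev
inequalities for the fast and slow systems. Recent results on rapid mixing
within a phase \cite{BER,PS} assume frozen couplings, and the studies
\cite{MNS,CA} of finite time-scale ratios use non-rigorous methods on other
models.

Here we answer both questions in two regimes: at large load for every $n>0$,
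and at every load for $n$ near $1$. The limit $N\to\infty$ is taken at fixed
connectivity and fixed ratio of time-scales. We prove that the cued pattern
is recalled, and that the overlap and the whole spin-field distribution are
those predicted in \cite{WSC}. We also show that $T=n$ is the dynamical limit
of recall at large load. To our knowledge this is the first rigorous
derivation of finite-$n$ replica equations from an irreversible
two-temperature dynamics with the thermodynamic limit taken first.

The proof follows the two-temperature free energy of \cite{AN} in time, in
the spirit of the entropy method \cite{Holley,GPV,LMRRW}. Its derivative
contains one term of indefinite sign. We bound this term by the gap between
two estimates of a spin, one based on distant spins and one on the nearby
geometry alone. We then show that the gap vanishes whenever the dissipation
is small. A similar comparison of two estimates is used for stochastic block
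models in \cite{MNSly}; here the law of the graph is not known in advance.

\section{Definitions and main result}

We have neurons $\sigma_i\in\{-1,1\}$, $i=1,\ldots,N$, a graph $G$ with bond
variables $c_{ij}=c_{ji}\in\{0,1\}$, $c_{ii}=0$, and
$p=\lfloor\alpha c\rfloor$ independent uniformly random patterns
$\xi^\mu\in\{-1,1\}^N$. With $\beta=1/T$ we put
\[
K_{ij}=\frac{\beta}{c}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu,\qquad
h_i=\sum_jc_{ij}K_{ij}\sigma_j,\qquad
H=\sum_{i<j}c_{ij}K_{ij}\sigma_i\sigma_j,\qquad s=\alpha\beta^2 .
\]
The Gibbs measure of the neurons for given $G$ is proportional to $e^H$. The
pair $(G,\sigma)$ evolves as follows.
\begin{itemize}
\item At rate $1/\epsilon$ each neuron is redrawn, taking the value
$\sigma_i$ with probability $e^{\sigma_ih_i}/2\cosh h_i$.
\item An absent bond $ij$ is created at rate
$(c/N)e^{nK_{ij}\sigma_i\sigma_j}$. A present bond is removed at rate $1$.
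\end{itemize}
Up to factors $1+O(c/N)$, the second rule is the Glauber rule of \cite{WSC},
with the equilibrium correlation $\langle\sigma_i\sigma_j\rangle$ replaced by
the instantaneous product.

One pattern, say $\xi^1$, is cued. The spins $\sigma_i(0)$ are independent
noisy copies of $\xi_i^1$, with $\E\,\xi^1_i\sigma_i(0)=m_0\in(0,1)$. For
$t\le0$ the neurons are clamped to the cue, so at $t=0$ the bonds are
conditionally independent with odds
$(c/N)e^{nK_{ij}\sigma_i(0)\sigma_j(0)}$. Clamping for a time $3\log N$
produces this law to within $1/N$ in total variation, from any earlier
geometry, including one adapted to another pattern. We follow the mean
overlap and the empirical spin-field distribution,
\[
m(t)=\E\,\xi_1^1\sigma_1(t),\qquad
P_t=\frac1N\sum_i\delta_{(\xi_i^1\sigma_i(t),\,\xi_i^1h_i(t))}.
\]

With $Dz$ the standard Gaussian measure and $x=\beta m+z\sqrt{sq}$, the RS
equations and the RS spin-field distribution of \cite{WSC} are
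\begin{gather}
m=\frac{\int Dz\,\cosh^n(x)\tanh x}{\int Dz\,\cosh^n(x)},\qquad
q=\frac{\int Dz\,\cosh^n(x)\tanh^2x}{\int Dz\,\cosh^n(x)},\label{eq:RS}\\
P_{m,q}(\sigma,h)\propto e^{\sigma h}\int Dz\,\cosh^{n-1}(x)\,
e^{-(h-x)^2/2s(1-q)}.\label{eq:PRS}
\end{gather}
Let $\dist$ be the bounded Lipschitz metric. We say that the network
\emph{recalls the cue} if there are $m_1\in(0,m_0)$ and a function
$\epsilon_0(c)>0$ with two properties. First, (\ref{eq:RS}) has exactly one
solution $(m_*,q_*)$ with $m_*\ge m_1$. Second, for every $\gamma>0$ there are
$c_0$ and $t_0$ such that
\begin{equation}
\limsup_{N\to\infty}\frac1t\int_0^t\E\dist(P_{t'},P_{m_*,q_*})\,dt'\le\gamma,
\qquad \liminf_{N\to\infty}\min_{t'\le t}m(t')\ge m_1\label{eq:recall}
\end{equation}
for all $c\ge c_0$, $\epsilon\le\epsilon_0(c)$ and $t\ge t_0$. In particular,
the overlap and the fraction of misaligned spins are then close to their RS
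values at most times. Neither $c$ nor $\epsilon$ depends on $N$ or on $t$.
Finally, let
\[
I(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m),\qquad
f(m)=I(m)-\frac12n\beta m^2 .
\]

\begin{theorem}\label{thm}
\begin{enumerate}
\item[(a)] Let $0<T_1<n$ and $I(m_0)<nm_0^2/2T_1$. There is $A<\infty$ such
that the network recalls the cue whenever $0<T\le T_1$ and $\alpha\ge AT$.
\item[(b)] Let $T<1$ and $I(m_0)<m_0^2/2T$. For all $n$ in an open interval
around $1$, the network recalls the cue at every load $\alpha>0$.
\item[(c)] Let $T\ge n$ and $0<m_1<m_0$. For every large enough $\alpha$ there
are $t_0$, $c_0$ and $\epsilon_0(c)>0$ such that, for $c\ge c_0$,
$\epsilon\le\epsilon_0(c)$ and all large $N$, the overlap $m(t)$ falls to
$m_1$ before time $t_0$.
\end{enumerate}
\end{theorem}

The ratio $I(m)/m^2$ increases from $1/2$ to $\log2$. So the condition on the
cue holds for all sufficiently small $m_0>0$, and in (a) it holds for all
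$m_0$ if $n/T_1\ge2\log2$.

Given $m_1>0$, the proof treats two regimes.
\begin{itemize}
\item[(L)] $n$ lies in a compact subset of $(0,\infty)$, $T\le T_1$ and
$\alpha\ge AT$, with $A$ large. Then $s\ge A/T_1$ and $\beta\le s/A$.
\item[(N)] $T=T_1<1$ and $s_1$ are fixed, $s\le s_1$, and $|n-1|$ is small.
\end{itemize}
The letter $C$ denotes constants which depend only on $m_1$ and, locally
uniformly, on $n$. Constants implied by $O(\cdot)$ may also depend on $T$ and
$\alpha$.

\section{Evolution of the free energy}

Nothing in this section restricts $n$, $T$ or $\alpha$.

\subsection{The dissipation inequality}

Multiplying $\sigma_i$ and all $\xi_i^\mu$ by $\xi_i^1$, we may assume
$\xi_i^1=1$. We call $\xi_i=(\xi_i^2,\ldots,\xi_i^p)$ the type of site $i$.
For any given $\xi_i$ and uniform $\xi_j$, the coupling $K=K_{ij}$ has the same
law, $\sqrt c\,K$ is sub-Gaussian uniformly in $c$, and
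\begin{equation}
|K|\le\alpha\beta,\qquad c\,\E K=\beta,\qquad c\,\E K^2=s+O(c^{-1}),\qquad
c\,\E|K|^3=O(c^{-1/2}).\label{eq:K}
\end{equation}
We regard the patterns as part of $G$. Let $\rho(G,\sigma)$ be the law at time
$t$; it is strictly positive and invariant under permutations of the sites.
Let $\pi(G)$ be the law with uniform patterns and independent bonds of odds
$c/N$. Our free energy is
\[
\Phi=\frac1N\E\Big[\log\frac{\rho(G)}{\pi(G)}+n\log\rho(\sigma|G)-nH\Big]
+\log2+\frac{n^2s}4 .
\]
Let $\cE$ be the mean relative entropy of the conditional law of $\sigma_1$,
given $G$ and the other spins, with respect to $e^{\sigma_1h_1}/2\cosh h_1$.

An overline denotes conditional expectation given $G$. Write $K=K_{12}$. When
$c_{12}=0$, let $G\cup12$ be $G$ with this bond added, and put
\[
\lambda=e^{K\sigma_1\sigma_2},\qquad a=\lambda^n,\qquad
b=\frac Nc\,\frac{\rho(G\cup12,\sigma)}{\rho(G,\sigma)},\qquad
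b^*=\frac{\bar a\lambda}{\bar\lambda}.
\]
We need two laws of the spins,
$\nu=(\lambda/\bar\lambda)\rho(\cdot|G)$ and
$\nu'=(b/\bar b)\rho(\cdot|G)=\rho(\cdot|G\cup12)$. They would coincide if the
neurons were in equilibrium. The function $\varphi(b|a)=b\log(b/a)-b+a$ obeys
\begin{equation}
(\sqrt b-\sqrt a)^2\le\varphi(b|a),\qquad by\le\varphi(b|a)+a(e^y-1)
\quad(y\in\mathbb R).\label{eq:phi}
\end{equation}
With $\pav Y=\frac{c(N-1)}{2N}\E[(1-c_{12})Y]$ we define
\[
\cD=\pav{\varphi(b|b^*)},\qquad
\cX=\pav{\sinh((n-1)K)\,\bar\lambda\,\Theta},\qquad
\Theta=\nu'(\sigma_1\sigma_2)-\nu(\sigma_1\sigma_2).
\]

\begin{lemma}\label{lem:diss}
With $\kappa=\min(n,1/2)$ we have $\cX=O(c)$ and
\[
\dot\Phi\le-\frac n\epsilon\cE-\kappa\cD+n\cX+O(c^{-1}).
\]
\end{lemma}

\begin{proof}
The derivative of $\Phi$ is the mean of the generator applied to the function
in square brackets, divided by $N$. The neurons contribute $-n/\epsilon$ times
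a symmetrized relative entropy, which is at least $\cE$. The net probability
current from $(G,\sigma)$ to $(G\cup12,\sigma)$ is
$(c/N)\rho(G,\sigma)(a-b)$. So, with $w=\log(\nu'/\nu)$, the bonds contribute
\[
\pav{(\bar a-\bar b)\log(\bar b/\bar\lambda^n)+n(a-b)w}.
\]
We have $(\bar a-\bar b)\log(\bar b/\bar a)\le-\varphi(\bar b|\bar a)$. Using
(\ref{eq:phi}) with $y=-2\log(\bar a/\bar\lambda^n)=O(K^2)$, the first term is
therefore at most $-\frac12\varphi(\bar b|\bar a)+O(K^4)$. Since
$\overline{\lambda(e^w-1)}=0$,
\[
\overline{aw}\le\overline{a(e^w-1)}=\sinh((n-1)K)\,\bar\lambda\,\Theta .
\]
Finally $\overline{bw}$ is $\bar b$ times the relative entropy of $\nu'$ with
respect to $\nu$, and
\begin{equation}
\bar\varphi:=\overline{\varphi(b|b^*)}=\varphi(\bar b|\bar a)+\overline{bw}.
\label{eq:split}
\end{equation}
Adding these gives the inequality. The bound on $\cX$ follows from
$|\Theta|\le2$.
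\end{proof}

\subsection{Local structure and the order of limits}

We construct the process from independent Poisson clocks. Bond creations are
proposed at rate $(c/N)e^{n\alpha\beta}$ and accepted by means of independent
uniform marks. Using the same clocks and marks with the creation rates
$(c/N)e^{\pm n|K_{ij}|}$ gives stationary graph processes with
\begin{equation}
G^-(t)\subset G(t)\subset G^+(t).\label{eq:sandwich}
\end{equation}
Given the patterns, the pairs $(c^-_{ij},c^+_{ij})$ are independent. Let
$B_r(i)$ be the ball of radius $r$ around $i$ in $G(t)$. Let $\cG_r(i)$ be the
isomorphism class of the rooted graph induced on it, with its couplings, and
let $\cT_r(i)$ be the same object with the spins included.

\begin{lemma}\label{lem:local}
Fix $c,\epsilon,r,\bar t$ and let $N\to\infty$. Uniformly in
$t,t'\le\bar t$, the balls $B_r(1)$ and $B_r(2)$ are disjoint trees with
probability tending to one, and the expected total variation distance between
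the empirical law of $(\xi_i,\cT_r(i),\sigma_i(t'))$ and its mean tends to
zero. Moreover $\xi_1$ is independent of $(\cT_r(1),\sigma_1(t'))$.
\end{lemma}

\begin{proof}
Consider the pairs which carry a proposal in $[0,\bar t]$, or an earlier
proposal not followed by a removal before time $0$. They form an
Erd\H{o}s--R\'enyi graph of bounded mean degree $D$, independent of the
patterns, the cue and the neuron clocks. Influence over a distance $k$ in this
graph requires a path whose $k$ neurons are updated in chronological order.
The expected number of such paths ending at a given site is at most
$(D\bar t/\epsilon)^k/k!$. Hence, outside an event of arbitrarily small
probability, the data at a site are determined by a neighbourhood of bounded
radius. Two such neighbourhoods are asymptotically independent disjoint trees,
so each empirical frequency has vanishing variance. The data are tight and
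take countably many values, which gives convergence in total variation. For
the last claim, reversing a pattern $\xi^\mu$ with $\mu\ge2$ leaves all
couplings unchanged, and these reversals act transitively on the types.
\end{proof}

By exchangeability, the data at sites $1$ and $2$ and the coupling $K_{12}$
are then also independent, up to an error of the same order.

For a set $\Lambda$ of sites, let $\Delta(\Lambda)$ be the total variation
distance between $\rho(\cdot|G)$ and the law obtained from it by redrawing the
spins in $\Lambda$ from their conditional Gibbs distribution. Note that
$\Delta(\Lambda')\le2\Delta(\Lambda)$ if $\Lambda'\subset\Lambda$.

\begin{lemma}\label{lem:DLR}
Fix $c$ and $r$. As $\cE\to0$, both $\E\Delta(B_r(1)\cup B_r(2))$ and
$\E\sum_jc_{1j}\Delta(B_r(1)\cup B_r(j))$ tend to zero, uniformly in $N$,
$\epsilon$ and $t$.
\end{lemma}

\begin{proof}
Pinsker's inequality gives $\E\Delta(\{i\})\le\sqrt{\cE}$. Suppose that the
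size of $\Lambda$ and the degrees of its sites are at most $2L$. One sweep of
single-site updates through $\Lambda$ then has all transition probabilities
bounded below, in terms of $L$ and $\alpha\beta$. So it contracts the distance
to the conditional Gibbs distribution by a factor $1-\gamma_L<1$. The sweep
moves $\rho(\cdot|G)$ by at most $\sum_{i\in\Lambda}\Delta(\{i\})$, whence
$\Delta(\Lambda)\le\gamma_L^{-1}\sum_{i\in\Lambda}\Delta(\{i\})$. Now average
over the centres of the balls, discarding those with more than $L$ sites
within distance $2r+2$. Each $\Delta(\{i\})$ then receives weight $O(1/N)$ at
fixed $L$. By (\ref{eq:sandwich}) the discarded part is uniformly small for
large $L$.
\end{proof}

We can now fix the order of limits. Choose $\cE_0(c)>0$ such that
$\cE\le\cE_0(c)$ makes both averages in lemma~\ref{lem:DLR} smaller than
$c^{-2}$ for all $r\le c$. By lemma~\ref{lem:diss} we can choose
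$\epsilon_0(c)\le1/c$ such that
\begin{equation}
\epsilon\le\epsilon_0(c),\quad\cE>\cE_0(c)\quad\Longrightarrow\quad
\dot\Phi\le-1.\label{eq:fast}
\end{equation}
Choose $N_0(c,\epsilon,t)\ge e^{c^2}$, nondecreasing in $t$, such that for
$N\ge N_0$ the errors in lemma~\ref{lem:local} are below $c^{-2}$ for all
$r\le c$ and all times up to $t+1$. We call $(c,\epsilon,N,t)$
\emph{admissible} if $\epsilon\le\epsilon_0(c)$ and $N\ge N_0(c,\epsilon,t)$,
and \emph{relaxed} if moreover $\cE\le\cE_0(c)$. From now on, limits and the
symbol $o(1)$ refer to an arbitrary admissible sequence with $c\to\infty$, at
fixed $(n,T,\alpha,m_0)$.

\subsection{Two order parameters}

Let $u_i^r$ be the Gibbs mean of $\sigma_i$ given the actual spins outside
$B_{r-1}(i)$; it is a function of $\cT_r(i)$. Let
$v_i^r=\E[\sigma_i|\cG_r(i)]$, and put
\[
Q_r=\E(u_1^r)^2,\qquad q_r=\E(v_1^r)^2 .
\]
Take a relaxed sequence, and pass to a subsequence along which $m$ and all
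$Q_r,q_r$ converge. By lemma~\ref{lem:DLR},
$\E[(\sigma_1-u_1^r)Y]=o(1)$ for any bounded function $Y$ of $G$ and the spins
outside $B_{r-1}(1)$. Therefore
\[
\E(u_1^r-u_1^{r+1})^2=Q_r-Q_{r+1}+o(1),\qquad
\E(u_1^r-v_1^{r'})^2=Q_r-q_{r'}+o(1).
\]
So the limits of $Q_r$ decrease with $r$, to some $Q$, and those of $q_r$
increase, to some $q$, with $m^2\le q\le Q\le1$. We put
\[
\delta=Q-q,\qquad\vartheta=(n-1)^2s(1-q).
\]
Let $r\le c-1$ tend to infinity along the sequence, so slowly that
$Q_r,Q_{r+1}\to Q$ and $q_r,q_{r+1}\to q$, and drop the superscript $r$. Then
\begin{equation}
\E u_1,\ \E v_1\to m,\qquad\E\sigma_1u_1,\ \E u_1^2\to Q,\qquad
\E\sigma_1v_1,\ \E u_1v_1,\ \E v_1^2\to q.\label{eq:moments}
\end{equation}

\begin{lemma}\label{lem:X}
Along a relaxed sequence, $|\cX|\le C|n-1|\sqrt{s\delta\cD}+o(1)(1+\cD)$.
\end{lemma}

\begin{proof}
The event $|K|>c^{-1/4}$ has probability $o(1/c)$ and contributes $o(1)$. On
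its complement $\lambda$, $\bar\lambda$ and $\bar a$ are $1+o(1)$. If
$\bar b<1/2$ there, then $|\Theta|\le2\le C\bar\varphi$ by (\ref{eq:split}).

Suppose $\bar b\ge1/2$. Let $\Lambda=B_{r-1}(1)\cup B_{r-1}(2)$, with the balls
taken in $G$. Let $U$ be the Gibbs mean of $\sigma_1\sigma_2$ in $G\cup12$,
given the spins outside $\Lambda$. If $B_r(1)$ and $B_r(2)$ are disjoint, then
\[
U=\frac{u_1u_2+\tanh K}{1+u_1u_2\tanh K}.
\]
Let $\hat U$ be this fraction with $v_1v_2$ in place of $u_1u_2$, and put
$W=U-\hat U$. Since $\hat U$ depends only on $G$,
\[
|\Theta|\le|\nu'(W)-\nu(W)|+2\bar b\,|\nu'(\sigma_1\sigma_2-U)|
+|\nu(\sigma_1\sigma_2-U)|.
\]
The last term is at most $C\Delta(\Lambda)$, because reweighting by $\lambda$
turns the conditional Gibbs distribution of $G$ into that of $G\cup12$. The
middle term is at most $C\bar b\Delta(\Lambda)$, with $\Delta$ evaluated in
$G\cup12$, and the factor $\bar b$ turns $\pav{\cdot}$ into a sum over present
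bonds. By lemma~\ref{lem:DLR} both contribute $o(1)$.

The Hellinger distance obeys
$\mathsf h^2=\sum_\sigma(\sqrt{\nu'}-\sqrt\nu)^2\le\overline{bw}/\bar b
\le2\bar\varphi$. As $|W|\le2$,
\[
|\nu'(W)-\nu(W)|\le2\mathsf h\sqrt{\nu(W^2)}+2\mathsf h^2
\le C\big(\bar\varphi\,\overline{W^2}\big)^{1/2}+C\bar\varphi .
\]
For disjoint balls $|W|\le2|u_1-v_1|+2|u_2-v_2|$, so lemma~\ref{lem:local}
gives $\pav{K^2W^2}\le Cs\delta+o(1)$. Multiply by $2|n-1||K|$ and apply the
Cauchy--Schwarz inequality. The terms $|K|\bar\varphi$ contribute
$O(c^{-1/4}\cD)$.
\end{proof}

\subsection{Value of the free energy}

Let $\pi_\sigma$ be the law of independent bonds with odds
$(c/N)e^{nK_{ij}\sigma_i\sigma_j}$, and put $\Sigma=2\pav{\varphi(b|a)}$. The
relative entropy of a law with respect to a product measure is at most the sum
of the mean relative entropies of its one-coordinate conditional laws
\cite[chapter 4]{BLM}. For a binary variable with odds $B$, compared with odds
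$B'$, the relative entropy is at most $\varphi(B|B')/(1+B)$. This has two
consequences.
\begin{itemize}
\item[(E1)] Given the patterns and all spins, the mean relative entropy $NR_1$
of the bonds with respect to $\pi_\sigma$ satisfies $R_1\le\Sigma/2$.
\item[(E2)] Given in addition all bonds not incident to site $1$, the mean
relative entropy of $(c_{1j})_j$ with respect to $\pi_\sigma$ is at most
$\Sigma$.
\end{itemize}
Taking $y=\log(b^*/a)$ in (\ref{eq:phi}) gives
$\varphi(b|a)\le2\varphi(b|b^*)+(b^*-a)^2/a$. Also
\begin{equation}
b^*=1+K\big[\sigma_1\sigma_2+(n-1)\overline{\sigma_1\sigma_2}\big]+O(K^2).
\label{eq:bstar}
\end{equation}
The conditional variance of $\sigma_1\sigma_2$ given $G$ is at most
$\overline{(\sigma_1\sigma_2-v_1v_2)^2}$. So along a relaxed sequence
\begin{equation}
\Sigma\le4\cD+(n-1)^2s(1-q^2)+o(1)\le4\cD+2\vartheta+o(1).\label{eq:Sigma}
\end{equation}

\begin{lemma}\label{lem:value}
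Let $S$ denote Shannon entropy, and put
$R_2=\log2-I(m)-N^{-1}S(\sigma|\xi)$. Along an admissible sequence
\[
\Phi=f(m)+R_1+R_2+R_3+o(1),\qquad|R_3|\le|n-1|\sqrt{1-q_1}.
\]
Here $R_1$ and $R_2$ are nonnegative, and vanish at $t=0$.
\end{lemma}

\begin{proof}
Given the patterns, $\pi e^{nH}=Z_\sigma\pi_\sigma$ for a normalization
$Z_\sigma$. By lemma~\ref{lem:local} and (\ref{eq:K}),
\[
\frac1N\E\log Z_\sigma=\frac c2\E(e^{nK\sigma_1\sigma_2}-1)+o(1)
=\frac{n^2s}4+\frac{n\beta m^2}2+o(1).
\]
The chain rule for entropy now gives the identity, with
$R_3=(1-n)S(\sigma|G)/N$. A spin of mean $v$ has entropy at most
$\sqrt{1-v^2}$. Subadditivity of entropy then gives the bound on $R_3$, and
also $R_2\ge0$.
\end{proof}

\section{Fraction of flipped spins at large load}

At large load the geometry traps almost every spin. We prove this directly
from the dynamics, for all times.

\begin{lemma}\label{lem:slow}
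In regime (L) put $\eta=s^{-24}$. For admissible parameters with $c$ large,
\begin{equation}
\Prob[\sigma_1(t)\ne\sigma_1(t')]\le C\eta(1+t-t')\qquad(t'\le t).
\label{eq:slow}
\end{equation}
If moreover $m(t)\ge m_1$, then $1-q_1\le s^{-3}$.
\end{lemma}

\begin{proof}
\emph{Step 1: few flips change few fields.} We claim that at any given time,
with probability $1-o(1)$,
\begin{equation}
\sum_{i,j}c_{ij}K_{ij}\tau_i\tau'_j\le s^{-3}\eta N\label{eq:bilinear}
\end{equation}
for all $\tau,\tau'\in\{-1,0,1\}^N$ with at most $\eta N$ nonzero entries. Put
$\Omega_{ij}=\tau_i\tau_j'+\tau_j\tau_i'$. By (\ref{eq:sandwich}) the left-hand
side is at most
\[
Y=\sum_{i<j}\big[c^-_{ij}K_{ij}\Omega_{ij}
+(c^+_{ij}-c^-_{ij})|K_{ij}\Omega_{ij}|\big].
\]
Condition on patterns for which no type has more than twice its expected
frequency. The terms of $Y$ are independent, so with $L=\eta^{-1/4}$,
\[
\frac1N\log\E e^{LY}\le\frac c{N^2}\sum_{i<j}
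\big[LK_{ij}\Omega_{ij}+CL^2K_{ij}^2|\Omega_{ij}|\big]+o(1).
\]
The first sum is $L\beta\,\mathbf m(\tau)\cdot\mathbf m(\tau')+o(1)$, where
$\mathbf m(\tau)$ is the vector of overlaps of $\tau$ with the patterns. A
linear combination of the $\xi_i^\mu$ with unit coefficient vector has
empirical fourth moment at most $6$, so H\"older's inequality gives
$|\mathbf m(\tau)|\le C\eta^{3/4}$. Likewise the second sum is at most
$CL^2s\eta^{3/2}$, since $\E(cK^2)^4\le Cs^4$. As $\beta\le s$, we get
$\E e^{LY}\le e^{Cs\eta N}$. There are at most $e^{Cs\eta N}$ pairs
$(\tau,\tau')$. A union bound gives $Y\le Cs\eta^{5/4}N=Cs^{-5}\eta N$ for all
of them, with probability $1-o(1)$. This proves (\ref{eq:bilinear}).

\emph{Step 2: weak fields are repaired.} Write $h=h_1$, and let
\[
\theta=\min(n/2,1),\quad V(x)=\cosh^{-\theta}x,\quad
F(x)=\tfrac12(1-\tanh x),\quad\omega(t)=\E[V(h)+F(\sigma_1h)].
\]
At $t=0$, given $\sigma_1$, the variable $\sigma_1h$ is asymptotically Gaussian
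with mean $ns+\beta m_0\sigma_1$ and variance $s$. So $\omega(0)\le\eta/s$.
Suppose that $\omega(t_k)\le\eta/s$, and put
\[
d(t)=\Prob[\sigma_1(t)\ne\sigma_1(t_k)],\qquad
g(t)=\sum_jc_{1j}(t)K_{1j}\sigma_j(t_k).
\]
Let $t_*$ be the first time after $t_k$ with $d=\eta/2$, or $t_k+1$ if that is
earlier. For $t\in[t_k,t_*]$, lemma~\ref{lem:local} shows that with probability
$1-o(1)$ at most $\eta N$ spins differ from their values at $t_k$. Apply
(\ref{eq:bilinear}) with $\tau'=(\sigma(t)-\sigma(t_k))/2$. On any $\eta N$
sites, the changes in the fields caused by these spins have total modulus at
most $2s^{-3}\eta N$. Hence
\begin{equation}
\Prob[\,|h-g|>1/s\,]\le3\eta s^{-2}.\label{eq:hg}
\end{equation}

Only bond changes affect $g$. Let $\phi$ have bounded derivatives of orders one
to three; it may also depend on $\sigma_1(t_k)$. A Taylor expansion of the
generator gives
\begin{equation}
\frac{d}{dt}\E\phi(g)=\E\big[(\beta m(t_k)+ns(1-2d)\sigma_1-g)\phi'(g)
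+s\phi''(g)\big]+o(1).\label{eq:gen}
\end{equation}
For creations we used lemma~\ref{lem:local} and (\ref{eq:K}). For removals we
used $\sum_jc_{1j}K_{1j}^2\to s$ and $\sum_jc_{1j}|K_{1j}|^3\to0$ in $L^1$,
which follow from (\ref{eq:sandwich}). If $\phi$ and $x\phi'(x)$ are also
bounded, the same computation gives
$\frac d{dt}\E[\sigma_1\phi(g)]=\epsilon^{-1}\E[(\tanh h-\sigma_1)\phi(g)]+O(1)$,
so
\begin{equation}
\int_{t_k}^{t_*}\E[(\sigma_1-\tanh h)\phi(g)]\,dt=O(\epsilon)=o(1).
\label{eq:average}
\end{equation}

Integrate (\ref{eq:gen}) with $\phi=V$. We have $|V'|\le V$ and
\[
V''+n\tanh(x)V'=-\theta\big[\cosh^{-2}x+(n-\theta)\tanh^2x\big]V\le-\theta^2V.
\]
In the term $ns\sigma_1V'$, replace $\sigma_1$ by $\tanh h$ using
(\ref{eq:average}), and then by $\tanh g$ using (\ref{eq:hg}). The cost per
unit time is at most $n\E V+C\eta/s$. The remaining drift terms are at most
$(\beta+1+|g|)V$, and $|g|V(g)\le\theta^2sV(g)/4+Cse^{-\theta^3s/4}$. For large
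$A$ this yields
\begin{equation}
\frac{\theta^2s}2\int_{t_k}^{t_*}\E V(g)\,dt\le\omega(t_k)+C\eta/s\le C\eta/s.
\label{eq:intV}
\end{equation}

Next take $\phi(x)=F(\sigma_1(t_k)x)$, for which
$(1+|x|)|\phi'|+|\phi''|\le CV$. Equations (\ref{eq:gen}) and (\ref{eq:intV})
give $\E F(\sigma_1(t_k)g)\le C\eta/s$ on $[t_k,t_*]$. By (\ref{eq:hg}) the
same bound holds with $h$ in place of $g$. Since
$\epsilon\dot d=\E F(\sigma_1(t_k)h)-d$, we find $d\le C\eta/s<\eta/2$. Thus
$t_*=t_k+1$.

Finally $1-\tanh h\tanh g\le CV(g)$ when $|h-g|\le1/s$. So (\ref{eq:hg}),
(\ref{eq:average}) with $\phi=\tanh$, and (\ref{eq:intV}) give
$\int_{t_k}^{t_k+1}\omega\,dt\le C\eta/s^2$. Some
$t_{k+1}\in[t_k+\frac12,t_k+1]$ therefore has $\omega(t_{k+1})\le\eta/s$. The
errors above are uniform in $k$, so induction proves (\ref{eq:slow}).

\emph{Step 3: the geometry reveals the spin.} The quantity
$g^\circ=\sum_jc_{1j}K_{1j}$ is a function of $\cG_1(1)$. It obeys
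$dg^\circ=(\beta+ns\,m\sigma_1-g^\circ+o(1))dt+dM$, where $M$ is a martingale
and the error is small in $L^1$. Hence
\[
g^\circ(t)-\beta=ns\int_{-\infty}^te^{t'-t}m(t')\sigma_1(t')\,dt'
+\int_{-\infty}^te^{t'-t}dM(t')+o(1).
\]
By (\ref{eq:slow}) the first term is within $Cs\eta$ of $ns\,m(t)\sigma_1(t)$
in $L^1$. Each jump of $M$ occurs at a proposal accepted under the rule for
$G^+$, or at a removal from $G^+$. So the quadratic variation of the second
term is dominated by a sum of small conditionally independent terms, with
total mean $s+o(1)$ and fourth moment at most $Cs^4$. By the
Burkholder--Davis--Gundy inequality the second term has eighth moment at most
$Cs^4$. If $m(t)\ge m_1$, the sign of $g^\circ-\beta$ therefore differs from
$\sigma_1$ with probability at most $Cs^{-4}$. This gives
$1-q_1\le Cs^{-4}\le s^{-3}$.
\end{proof}

\section{The joint spin-field distribution}

\subsection{Cavity fields}

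Consider a relaxed sequence along which $\Sigma$ has a finite limit, again
called $\Sigma$. Let $u_j'$ and $v_j'$ be the functions $u_j$ and $v_j$,
evaluated after deleting site $1$ from the graph. Put
\[
\sigma=\sigma_1,\qquad h=h_1,\qquad x=\sum_jc_{1j}K_{1j}v'_j,\qquad
y=\sum_jc_{1j}K_{1j}u'_j .
\]
By lemma~\ref{lem:local}, the empirical law of $(K_{1j},\sigma_j,u_j',v_j')$ is
on average within $O(c^{-2})$ of the product of the laws of $K$ and
$(\sigma_1,u_1,v_1)$. Suppose the bonds at site $1$ were redrawn from
$\pi_\sigma$. Then (\ref{eq:K}), (\ref{eq:moments}) and the central limit
theorem would make $(h,x,y)$ asymptotically Gaussian given $\sigma$, with
\begin{equation}
x=\beta m+nsq\,\sigma+\sqrt{sq}\,z_1,\qquad
y=x+ns\delta\,\sigma+\sqrt{s\delta}\,z_2.\label{eq:ref}
\end{equation}
Here $z_1,z_2$ are standard Gaussians, independent of each other and of
$\sigma$. By (E2), the true law of $(\sigma,h,x,y)$ is tight. Relative entropy
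is lower semicontinuous, so any limit law of $(\sigma,x,y)$ has relative
entropy at most $\Sigma$ with respect to (\ref{eq:ref}). The limit also
satisfies
\begin{equation}
\E\sigma=m,\quad\E[\sigma|x,y]=\tanh y,\quad\E\tanh^2y=Q,\quad
\E(\tanh y-\tanh x)^2\ge\delta.\label{eq:props}
\end{equation}
Indeed, when $B_{r+1}(1)$ is a tree,
\[
u_1^{r+1}=\tanh\sum_jc_{1j}\artanh(u'_j\tanh K_{1j})=\tanh y+o(1)
\]
in probability, and $x,y$ depend only on $G$ and the spins outside $B_r(1)$.
This gives the second and third identities. Next, $x$ is a function of
$\cG_{r+1}(1)$, so $\E(\sigma-\tanh x)^2\ge1-q$ in the limit. Subtracting
$\E(\sigma-\tanh y)^2=1-Q$ gives the inequality.

\subsection{Equality of the two order parameters}

We first record a fact about $n=1$. Let $m=\tanh\beta m>0$, let $\sigma$ have
mean $m$, and put $Y=\beta m+\ell\sigma+\sqrt\ell\,z$ and
$\psi(\ell)=\E\tanh^2Y$. Then
\begin{equation}
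\psi'(\ell)=\E\cosh^{-4}Y,\qquad\ell\psi'(\ell)<\psi(\ell).\label{eq:psi}
\end{equation}
(The unbiased case is a known concavity property, see \cite{DAM}.) To see
this, let $S_k(\ell,k_0)=e^{-\ell/2}\int Dz\cosh^{-k}(k_0+\sqrt\ell z)$. The
density of $Y$ with respect to the law of $\beta m+\sqrt\ell z$ is
$e^{-\ell/2}\cosh Y/\cosh\beta m$. So $1-\psi=S_1(\ell,\beta m)/\cosh\beta m$.
The heat equation gives $\partial_\ell S_1=-S_3$, and hence the formula for
$\psi'$. Both $S_1$ and $S_3$ are largest at $k_0=0$, and $S_3(\ell,0)$
decreases with $\ell$. Therefore
\[
1-\psi+\ell\psi'\le\frac{S_1(\ell,0)+\ell S_3(\ell,0)}{\cosh\beta m}
\le\frac1{\cosh\beta m}<1 .
\]

\begin{lemma}\label{lem:rigid}
Let $m\ge m_1$ and $m^2\le q\le Q\le1$. Suppose that a law satisfies
(\ref{eq:props}) and has relative entropy at most $\Sigma$ with respect to
(\ref{eq:ref}). Then $\delta=0$ in each of these cases:
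\begin{enumerate}
\item[(i)] in regime (L), if $1-q\le s^{-3}$ and $\Sigma\le1/(10s)$;
\item[(ii)] in regime (N), if $|n-1|$ and $\Sigma$ are below a positive
constant depending only on $T$, $s_1$ and $m_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\delta>0$, and use (\ref{eq:ref}) to define $z_1,z_2$. By
(\ref{eq:props}), the variable $J=(\tanh y-\tanh x)^2/\delta$ has $\E J\ge1$.
For any event $B$, the entropy inequality gives
\begin{equation}
\E[(1+z_2^2)1_B]\le4\Sigma+4\log\big(1+\E_0[e^{(1+z_2^2)/4}1_B]\big),
\label{eq:UI}
\end{equation}
where $\E_0$ refers to Gaussian $z_1,z_2$.

(i) Since $n^2s\delta\le1$, we have $J\le(y-x)^2/\delta\le2s(1+z_2^2)$. Let
$B$ be the event $\max(|z_1|,|z_2|)>s^{1/4}$. Outside $B$, both $\sigma x$ and
$\sigma y$ exceed $ns/2$, so $J\le Cs^{3/2}e^{-2ns}$. With (\ref{eq:UI}),
\[
\E J\le Cs^{3/2}e^{-2ns}+8s\Sigma+Cse^{-\sqrt s/4}<1,
\]
a contradiction.

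(ii) Otherwise there are examples with $\delta>0$, $n\to1$ and $\Sigma\to0$,
along which $s,m,q,Q$ converge. Their laws converge to (\ref{eq:ref}) with
$n=1$, and (\ref{eq:props}) passes to the limit. There Bayes' rule gives
$\E[\sigma|x,y]=\tanh(y-\beta m+\artanh m)$, so $m=\tanh\beta m$. Consequently
$\E[\sigma|x]=\tanh x$, and (\ref{eq:props}) becomes
\[
\psi(sQ)=Q,\qquad\psi(sQ)-\psi(sq)\ge Q-q .
\]
So $\psi(sq)/q\le\psi(sQ)/Q$. By (\ref{eq:psi}) this ratio is strictly
decreasing, also when $s=0$. Hence $q=Q$ in the limit, i.e.\ $\delta\to0$. Then
$J$ converges in law to $sz_2^2\cosh^{-4}x$. It is uniformly integrable, by
(\ref{eq:UI}) and $\Sigma\to0$. So $\E J\to s\psi'(sQ)<\psi(sQ)/Q=1$, a
contradiction.
\end{proof}

\subsection{Derivation of the RS equations}

\begin{lemma}\label{lem:RS}
Suppose that along a relaxed sequence $\cD\to0$, $\delta=0$ and $m>0$. Then
$(m,q)$ solves (\ref{eq:RS}), the law of $(\sigma_1,h_1)$ converges to
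$P_{m,q}$, and $R_2\to0$.
\end{lemma}

\begin{proof}
By (\ref{eq:Sigma}), $\Sigma$ is bounded. Let $\chi$ be the conditional mean of
$\sigma_1$ given the patterns, the other spins and the bonds not incident to
site $1$. Take any limit law of $(\chi,\sigma,h,x,y)$. Since $\delta=0$, it has
$y=x$ almost surely. So $m^2\le q=\E\tanh^2x<1$, and along the sequence
$v_1=u_1^{r+1}+o(1)=\tanh x+o(1)$ in $L^2$. Lemma~\ref{lem:DLR} then gives
\begin{equation}
\overline{\sigma_1\sigma_2}=\overline{u_1u_2}+o(1)=v_1v_2+o(1)
=v_2'\tanh x+o(1)\quad\mbox{in }L^2.\label{eq:factor}
\end{equation}

Let $\phi(\chi,\sigma,h,x)$ be smooth with compact support. Adding the bond
$12$ shifts $(h,x)$ by $K(\sigma_2,v_2')$ and does not change $\chi$ or any
$v_j'$. The definition of $b$ therefore gives the exact identity
\[
\E\Big[\binom hx\phi\Big]=2\Big\langle\!\!\Big\langle
bK\binom{\sigma_2}{v_2'}\phi(\chi,\sigma,h+K\sigma_2,x+Kv_2')
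\Big\rangle\!\!\Big\rangle .
\]
By (\ref{eq:phi}), $|b-b^*|\le\varphi(b|b^*)+2\sqrt{b^*\varphi(b|b^*)}$, so
replacing $b$ by $b^*$ costs $O(\cD+\sqrt{\cD})$. Insert (\ref{eq:bstar}) and
(\ref{eq:factor}), using that $cK^2$ is bounded in $L^2$. Then expand in $K$
and average over the choice of site $2$ by lemma~\ref{lem:local}. In the limit,
\[
\E\Big[\binom{h-\beta m}{x-\beta m}\phi\Big]=\mathsf M\,
\E\Big[\nabla_{h,x}\phi+\binom{\sigma}{(n-1)\tanh x}\phi\Big],\qquad
\mathsf M=s\begin{pmatrix}1&q\\q&q\end{pmatrix}.
\]
The matrix $\mathsf M$ is invertible. Let $\mathcal N(h,x)$ be the Gaussian
density with mean $(\beta m,\beta m)$ and covariance $\mathsf M$. The last
identity says that the conditional law of $(h,x)$ given $(\chi,\sigma)$,
divided by
\begin{equation}
\mathcal N(h,x)\,e^{\sigma h}\cosh^{n-1}x,\label{eq:density}
\end{equation}
has vanishing distributional gradient. So it is a multiple of
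(\ref{eq:density}). Since $\cE\to0$, and $\chi,h,x$ do not involve $\sigma_1$,
we also have $\E[\sigma|\chi,h,x]=\tanh h$. This fixes the relative weight of
$\sigma=\pm1$. Hence $(\sigma,h,x)$ is independent of $\chi$, with density
proportional to (\ref{eq:density}).

Integrating over $x$ gives (\ref{eq:PRS}). Summing over $\sigma$ and
integrating over $h$ gives a Gaussian density in $x$ multiplied by
$\cosh^nx$. With $y=x$, (\ref{eq:props}) is then (\ref{eq:RS}). Finally,
$\chi=\E[\sigma|\chi]=m$ in the limit. Conditioning reduces entropy, so
$S(\sigma|\xi)/N\ge\log2-\E I(\chi)$. Thus $R_2\to0$.
\end{proof}

\section{Stability of the retrieval state}

\subsection{The H-theorem}

\begin{proposition}\label{prop:H}
In regimes (L) and (N), consider an admissible sequence with $m\ge m_1$ and
$\liminf\dot\Phi\ge0$. Along a subsequence, $\dot\Phi\to0$, the limit $(m,q)$
solves (\ref{eq:RS}), the law of $(\sigma_1,h_1)$ tends to $P_{m,q}$, and
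\[
\limsup\Phi\le f(m)+\vartheta+\limsup|R_3| .
\]
In particular $\limsup\dot\Phi\le0$ along every admissible sequence with
$m\ge m_1$.
\end{proposition}

\begin{proof}
By (\ref{eq:fast}) the sequence is eventually relaxed. Lemmas~\ref{lem:diss}
and~\ref{lem:X} give
\[
\kappa\cD\le C|n-1|\sqrt{s\delta\cD}+o(1)(1+\cD).
\]
So $\cD$ is bounded, and $\limsup\cD\le C(n-1)^2s\delta\le C\vartheta$. By
(\ref{eq:Sigma}), $\limsup\Sigma\le C\vartheta$. In regime (L),
lemma~\ref{lem:slow} gives $1-q\le s^{-3}$ and $\vartheta\le Cs^{-2}$. In
regime (N), $\vartheta\le(n-1)^2s_1$. In both cases lemma~\ref{lem:rigid}
applies, so $\delta=0$. It follows that $\cD\to0$, $\cX\to0$ and
$\dot\Phi\to0$. The other claims follow from lemmas~\ref{lem:RS}
and~\ref{lem:value}, since $R_1\le\Sigma/2\le\vartheta+o(1)$.
\end{proof}

\subsection{Solutions of the RS equations}

\begin{lemma}\label{lem:sol}
Suppose $\tanh(nm_1/T_1)>m_1$ on the range of $n$ considered. In regimes (L)
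and (N), equations (\ref{eq:RS}) have exactly one solution $(m_*,q_*)$ with
$m_*\ge m_1$, and $f(m_*)-\min f\to0$ uniformly as $A\to\infty$, respectively
$n\to1$. If instead $T\ge n$, there is no such solution in regime (L).
\end{lemma}

\begin{proof}
Every solution has $q\ge m^2$, so we work on $[m_1,1]\times[m_1^2,1]$.

In regime (L) let $\theta=\min(n/2,1)$. For $k=0,1,2$, the difference between
$(2\cosh x)^n\tanh^kx$ and $e^{nx}+(-1)^ke^{-nx}$ is bounded by
$Ce^{(n-\theta)|x|}$, as are its first two derivatives. Gaussian integration
shows that the right-hand sides of (\ref{eq:RS}) are within $Ce^{-s/C}$ of
$(\tanh n\beta m,1)$ in the $C^1$ norm. If $n\beta\le1$, then
$\tanh(n\beta m)/m\le\tanh(m_1)/m_1<1$, which excludes a solution. In the other
case, the second equation is a contraction and determines $q$ as a function of
$m$ with exponentially small derivative. Since $\tanh(n\beta m)/m$ has
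derivative at most $-1/C$ on $[m_1,1]$, the first equation has exactly one
root. It lies within $Ce^{-s/C}$ of the positive root of $m=\tanh n\beta m$,
which minimizes $f$. As $\beta\le s$, we get $f(m_*)-\min f\to0$.

In regime (N), at $n=1$, the equations reduce to $m=\tanh\beta m$ and
$q=\psi(sq)$. By (\ref{eq:psi}) they have exactly one solution with
$m\ge m_1$. The Jacobian of the right-hand sides is triangular there, with
diagonal entries $\beta(1-m^2)<1$ and $s\psi'(sq)<1$. The implicit function
theorem and compactness give the claim, uniformly in $s\in[0,s_1]$.
\end{proof}

\subsection{Proof of theorem~\ref{thm}}

For (a), we have $f(m_0)<0=f(0)$ at $T=T_1$. Choose $m_1\in(0,m_0)$ and
$\zeta>0$ so small that
\[
f(m_1)\ge f(m_0)+6\zeta,\qquad\tanh(nm_1/T_1)>m_1
\]
for all $n$ in a small compact neighbourhood of the given value. The first
inequality persists for $T\le T_1$. We then work in regime (L). For (b), make
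the same choice with $T_1=T$ and $n$ near $1$. Use regime (L) for
$\alpha\ge AT$, and regime (N) with $s_1=A/T$ for the remaining loads.

By lemmas~\ref{lem:value}, \ref{lem:slow} and~\ref{lem:sol}, we can take $A$ so
large, and then $|n-1|$ so small in regime (N), that $|R_3|$, $\vartheta$ and
$f(m_*)-\min f$ are at most $\zeta$ whenever $m\ge m_1$. Put
$\Phi_1=f(m_0)+4\zeta$. For large $c$, lemma~\ref{lem:value} gives
\begin{equation}
\Phi(0)<\Phi_1,\qquad\mbox{and}\qquad\Phi(t)>\Phi_1\ \mbox{ if }\ m(t)=m_1.
\label{eq:barrier}
\end{equation}

Fix $\gamma>0$. Call a time \emph{bad} if the law of $(\sigma_1,h_1)$ is at
distance at least $\gamma/5$ from $P_{m_*,q_*}$. We claim that there are
$d_0>0$ and $c_0$ such that, for admissible parameters with $c\ge c_0$ and
$m(t)\ge m_1$,
\begin{equation}
\dot\Phi\le-d_0\quad\mbox{if $t$ is bad or $\Phi\ge\Phi_1$},\qquad
\dot\Phi\le\gamma d_0/5\quad\mbox{always}.\label{eq:drift}
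\end{equation}
If the first bound failed for all $d_0$ and $c_0$, we would obtain a sequence
to which proposition~\ref{prop:H} applies. By lemma~\ref{lem:sol} its limit is
$(m_*,q_*)$. Its times would then eventually not be bad, and
$\limsup\Phi\le f(m_0)+3\zeta<\Phi_1$, a contradiction. The second bound
follows from the last sentence of the proposition, after increasing $c_0$.

Now fix $c\ge c_0$, $\epsilon\le\epsilon_0(c)$, any $t$, and
$N\ge N_0(c,\epsilon,t)$. By (\ref{eq:barrier}) and (\ref{eq:drift}),
$\Phi\le\Phi_1$ up to the first time at which the continuous function $m$
equals $m_1$. By (\ref{eq:barrier}) no such time occurs in $[0,t]$. This is the
second inequality in (\ref{eq:recall}). Lemma~\ref{lem:value} gives
$\Phi\ge\min f-2\zeta$. Integrating (\ref{eq:drift}), the fraction of bad times
in $[0,t]$ is at most
\[
\frac{\Phi_1-\min f+2\zeta}{d_0t}+\frac\gamma5 .
\]
This is at most $2\gamma/5$ for $t\ge t_0$, with $t_0$ independent of $c$,
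$\epsilon$ and $N$. By lemma~\ref{lem:local}, the expected distance between
$P_{t'}$ and the law of $(\sigma_1,h_1)$ vanishes as $N\to\infty$. Since
$\dist\le2$, the first inequality in (\ref{eq:recall}) follows. This proves (a)
and (b).

For (c), use regime (L) with $T_1=T$. By lemma~\ref{lem:sol} there is no
solution with $m\ge m_1$, so no sequence satisfies the hypotheses of
proposition~\ref{prop:H}. Hence there is $d_0>0$ such that, for large $c$,
$\dot\Phi\le-d_0$ as long as $m\ge m_1$. By lemma~\ref{lem:value}, $\Phi(0)$ is
bounded above and $\Phi$ is bounded below, uniformly in the admissible
parameters. So $m$ reaches $m_1$ within a bounded time. \qed

\section{Conclusion}

We have shown that, in two regimes, the replica theory of slowly evolving
geometry does not require the neurons to equilibrate globally. A finite ratio
of time-scales suffices. In these regimes the network is also an associative
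memory. Any one of the $\alpha c$ patterns can be recovered from a weak cue,
whatever the geometry was before the cue was applied, and $\alpha$ can be as
large as one likes. The cost is time: by (\ref{eq:slow}), recall becomes
arbitrarily slow as $\alpha\to\infty$.

Our constants are not explicit, the convergence is in time average, and
$N\to\infty$ is taken before $c\to\infty$. We have not treated the spin-glass
phase, nor the loads $\alpha<AT$ when $n$ is far from $1$.
Lemmas~\ref{lem:diss}, \ref{lem:X} and~\ref{lem:RS} hold for all $n$, $T$ and
$\alpha$. They show that a state with positive overlap and non-decreasing free
energy can violate the RS equations only if $Q>q$, that is, if distant spins
carry information about a neuron which the nearby geometry does not. Whether
this can happen where the RS solution is stable remains open.

\end{document}
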